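# The Volume Hypothesis in Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether depth alone makes a random interpolating network generalize. Alexander, Slutzky, Ran-Milo and Cohen proved that it does in matrix factorization with linear activation. We show that it does not for ReLU and leaky ReLU, at every fixed width above a threshold. The answer follows from a sharp estimate for the Gaussian prior. At depth $L$, every ball of normalized outputs that stays away from the nonnegative rank-one matrices $uw^\top$, $w\ge0$, has mass $\Theta(\rho^L L^{-3/2})$. The rate $\rho<1$ is explicit and does not depend on the ball. Consequently, depth recovers a low-rank target if and only if the target has this form, which excludes even a rank-one target with mixed signs. For ReLU we also bound the failure probability from above, uniformly in depth, by a power of the training tolerance.

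## 1 Introduction

Overparameterized networks generalize even though many of their weight settings fit the data and predict badly. The *volume hypothesis* attributes this to the architecture: among the weights that fit, the good ones carry most of the prior mass [19, 5]. Equivalently, *Guess & Check* (G&C), which redraws random weights until they fit, should generalize.

Alexander et al. [2] examined the hypothesis in matrix factorization with linear and nonlinear activations. They proved that width hurts G&C for odd activations. They also proved that depth helps, to the point of perfect generalization. This depth theorem requires a linear activation, which leaves the nonlinear case open. We resolve it for ReLU and leaky ReLU.

Fix $\sigma(t)=\max\{t,at\}$ with $a\in[0,1)$, and an input matrix $X$ with $p\ge2$ columns. A network of depth $L$ and width $k$ computes
$$F_0=X,\qquad F_l=\sigma(W_lF_{l-1})\in\mathbb R^{k\times p}\quad(1\le l<L),\qquad Y=W_LF_{L-1}\in\mathbb R^{m\times p}.$$
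Matrix factorization is the case $X=I_p$. Let $\pi_L$ be the law of $Y/\|Y\|_F$ under Gaussian weights. Informally, we prove that for every $M$ whose columns do not lie on one ray, and every small fixed $\varepsilon$,
$$\log\frac1{\pi_L(B(M,\varepsilon))}=L\log\frac1\rho+\frac32\log L+O(1)\qquad(L\to\infty).\tag{1.1}$$
Neither growing term depends on $M$, so both cancel in the posterior. Depth can favor a low-rank solution over a full-rank one by at most a bounded factor.

**Scope and an open problem.** The width is fixed and exceeds a threshold that we do not compute. We normalize by the norm of the output, whereas [2] normalizes by $\|W_L\cdots W_1\|_F$. The two agree in their linear theorem, and ours keeps the output at unit size for nonlinear activations as well. Our constants depend on the width. Whether the failure probability stays bounded below when width and depth grow together remains open.

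### 1.1 Organization and Contributions

The three parts of the paper are summarized below. Appendix A discusses related work, and Appendices B–D contain the proofs.

**Prior Volume.** Section 2 states (1.1) precisely. It also shows that all nonconstant labelings of a dataset have prior probabilities of the same order in depth.

**Structure of Deep Random Networks.** Section 3 identifies how a network avoids mapping all inputs to one ray. It can carry them through a single linear region, and changes of activation pattern improve on this by at most a constant factor.

**Generalization.** Section 4 characterizes the targets that depth recovers and gives a depth-free guarantee for ReLU.

## 2 Prior Volume at Large Depth

All weights are independent standard Gaussians. By homogeneity, other layerwise variances give the same $\pi_L$. Call a matrix *admissible* if its columns are pairwise non-parallel and lie in an open half-space. We assume that $X$ is admissible, which covers $I_p$ and any distinct inputs with a constant coordinate appended. With $k_0(a)$ from Lemma 4, we also assume
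$$k\ge k_0(a),\qquad k\ge\min\{p,m+3\},\qquad L\ge p+3.$$

The positive constants $c,C$ never depend on the number of layers, and $c_a,C_a$ depend only on $a$. Matrix distances are Frobenius distances. The angle $\angle(y,y')\in[0,\pi]$ is set to $0$ if either vector vanishes.

**Definition 1 (Pointwise Dimension and Collapse).** Let $\mathbb S$ be the unit sphere of $\mathbb R^{m\times p}$, and put $\pi_L(U)=\mathbb P(Y\ne0,\ Y/\|Y\|_F\in U)$. The *pointwise dimension* of $M\in\mathbb S$ at scale $\varepsilon$ is the left side of (1.1); cf. [16]. The *collapsed set* is
$$\mathcal C=\{uw^\top:\|u\|=\|w\|=1,\ w\ge0\}.$$

Let $g,h\sim N(0,I_k)$ be independent, and let $D=\operatorname{diag}(\sigma'(g_i))$, so that $\sigma(g)=Dg$. Define
$$A=\frac{\operatorname{dist}(Dh,\mathbb RDg)}{\|Dg\|},\qquad R=\max_i\Big|\frac{h_i}{g_i}\Big|,\qquad \rho=\mathbb E\sqrt A,\qquad Z_n=\frac{\rho^n}{(n+1)^{3/2}},$$
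with $A=0$ if $Dg=0$. Thus $A$ is the factor by which one layer stretches an infinitesimal angle.

For ReLU with $j$ active neurons, $A$ is a ratio $\chi_{j-1}/\chi_j$ of independent chi variables. Hence
$$\rho=2^{-k}\sum_{j=2}^k\binom kj\frac{\Gamma(j/2-1/4)^2}{\Gamma((j-1)/2)\,\Gamma(j/2)}=1-\frac1{4k}+O(k^{-2}).$$

**Theorem 1 (Sharp Order of the Prior Volume).**

(i) For every nonempty open $U\subseteq\mathbb S$, there is $c>0$ such that $\pi_L(U)\ge cZ_L$ for all $L$.

(ii) Any two output columns satisfy $\mathbb E\angle(Y_i,Y_j)\le CZ_L$. Moreover, for every $\eta>0$,
$$\pi_L\{M:\operatorname{dist}(M,\mathcal C)\ge\eta\}\le CZ_L/\eta.$$

In particular, (1.1) holds whenever $0<\varepsilon<\operatorname{dist}(M,\mathcal C)$.

**Corollary 1 (Simplicity Bias Saturates).** Let $m=1$. Every nonconstant $y\in\{\pm1\}^p$ satisfies
$$cZ_L\le\mathbb P(\operatorname{sign}Y=y)\le CZ_L.$$

Indeed, the event is open, and it forces some angle to equal $\pi$. On a fixed Boolean cube with a constant coordinate appended, a dictator and the parity function therefore have prior probabilities within a depth-independent factor of each other.

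## 3 Deep Random Networks and Their Linear Regions

### 3.1 One Linear Region as a Random Walk

Let $V_1,\dots,V_n$ be independent Gaussian $k\times k$ layers, and fix a unit vector $z$. Put
$$z_0=z,\quad z_l=\sigma(V_lz_{l-1}),\qquad J_0=I,\quad J_l=\operatorname{diag}\big(\sigma'(V_lz_{l-1})\big)V_lJ_{l-1}.$$
For $v\perp z$, define
$$b_l(v)=\frac{\operatorname{dist}(J_lv,\mathbb Rz_l)}{\|z_l\|},\qquad N(v)=\max_{l\le n}\max_i\frac{|(V_lJ_{l-1}v)_i|}{|(V_lz_{l-1})_i|}.$$
Set $b_l=0$ if $z_l=0$, and $N=\infty$ if $z_n=0$. Write $\|N\|$ for the supremum of $N(v)$ over unit $v\perp z$.

**Lemma 1 (Exact Linearization).** For a fixed unit $v\perp z$, there are i.i.d. copies $(A_l,R_l)$ of $(A,R)$ such that $b_l(v)=A_1\cdots A_l$. On $\{z_n\ne0\}$,
$$N(v)\le\sum_{l\le n}b_{l-1}(v)R_l.$$
On the same event, every $v\perp z$ satisfies $\|J_lv\|\le N(v)\|z_l\|$ for $1\le l\le n$. If $N(v)<1$, the $n$ layers map $z+v$ exactly to $J_n(z+v)$.

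**Lemma 2 (Ballot Estimates).** We have $0<\rho<\mathbb EA=\mathbb P(A>0)$. Let $b_l=A_1\cdots A_l$ and $b_n^*=\max_{0\le l\le n}b_l$. For all $n\ge1$:

(a) $\mathbb E[b_n/b_n^*]\le CZ_n$.

(b) $\mathbb P\big(b_n^*\le t,\ b_n\ge1/(3k)\big)\le C(1+\log t)^3Z_n$ for all $t\ge1$.

(c) $\mathbb P\big(\sum_{l\le n}b_{l-1}R_l\le C,\ b_n\ge1/3\big)\ge cZ_n$.

**Lemma 3 (A Large Linear Region).** There is $C_0$ such that, for every unit $v_0\perp z$ and every $n\ge1$,
$$\mathbb P\big(\|N\|\le C_0,\ b_n(v_0)\ge1/3\big)\ge cZ_n.$$

This is the first structural principle: *a linear region that keeps two inputs apart keeps any fixed number of inputs apart, at the same cost in depth.*

### 3.2 The Cost of Leaving a Linear Region

The angle between two feature vectors is a Markov chain. From $\theta$ it moves to
$$\theta'=\angle(\sigma(g),\sigma(g_\theta)),\qquad g_\theta=g\cos\theta+h\sin\theta.$$
We say that the layer *splits* the pair if some coordinate of $g$ and $g_\theta$ has opposite signs. Write the transition kernel as $\mathsf K=\mathsf K_0+\mathsf K_1$, where $\mathsf K_1$ is the contribution of a split.

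Let $f(\theta)=\sqrt{\sin\theta}$ on $[0,\pi/2]$ and $f(\theta)=\sqrt{2\theta/\pi}$ on $[\pi/2,\pi]$. This function is continuous, strictly increasing, and comparable to $\sqrt\theta$.

**Lemma 4 (One-Layer Contraction).** There is $k_0(a)$ such that, for $k\ge k_0(a)$ and all $\theta\in[0,\pi]$,
$$\mathsf Kf(\theta)\le\rho f(\theta)-c\,\theta^{3/2},\qquad \mathsf K_1f(\theta)\le C\theta^{3/2}.$$

**Lemma 5 (Mean Angle).** For $k\ge k_0(a)$, the angle after $n$ layers satisfies $\mathbb E\theta_n\le CZ_n$, uniformly in $\theta_0$.

This is the second structural principle: *splits change neither the exponential rate nor the polynomial factor.*

## 4 Generalization of Guess & Check and Implications

Let $X=I_p$. Fix a target $M^\star\in\mathbb S$ of rank $r<\min\{m,p\}$, a nonzero linear measurement map $\Phi$, and a tolerance $\varepsilon>0$. G&C returns $\widehat M\sim\pi_L(\cdot\mid\mathcal F)$, where
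$$\mathcal F=\{M\in\mathbb S:\|\Phi(M-M^\star)\|<\varepsilon\}.$$

Let $\Pi_\Phi$ be the orthogonal projection onto $\ker\Phi$, and put $\operatorname{err}(M)=\|\Pi_\Phi(M-M^\star)\|_F$. Up to a constant factor, $\operatorname{err}^2$ is the generalization loss of [2]. We assume $\operatorname{err}(0)>0$, since otherwise the measurements and the norm determine the target. Finally, set
$$\varepsilon_0=\min_{M\in\mathcal C}\|\Phi(M-M^\star)\|.$$

### 4.1 Which Targets Depth Recovers

We say that *depth recovers* $M^\star$ if, for every $\gamma>0$ and all sufficiently small $\varepsilon$,
$$\mathbb P\big(\operatorname{err}(\widehat M)>\gamma\big)\to0\qquad(L\to\infty).$$

**Theorem 2 (Depth Dichotomy).**

(i) If $\varepsilon<\varepsilon_0$, every nonempty open subset of $\mathcal F$ has posterior probability bounded below uniformly in $L$. In particular, G&C does worse than the zero matrix with probability bounded away from zero:
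$$\inf_L\ \mathbb P\big(\operatorname{err}(\widehat M)>\operatorname{err}(0)\big)>0.$$

(ii) If $\varepsilon>\varepsilon_0$, then for every $\eta>0$, the probability that $\operatorname{dist}(\widehat M,\mathcal C)\ge\eta$ decays exponentially in $L$.

(iii) Suppose that $\ker\Phi$ contains no nonzero matrix of rank at most $r+1$. Then depth recovers $M^\star$ if and only if $M^\star\in\mathcal C$.

The condition in (iii) follows from a restricted isometry property (RIP) of order $r+1$.

### 4.2 A Depth-Free Guarantee

For ReLU, the same cancellation bounds the failure probability from above. It also shows that the lower bound in Theorem 2(i) must depend on $\varepsilon$.

**Theorem 3 (Tolerance Controls the Failure Probability).** Let $a=0$ and $k\ge p$. Suppose that $\ker\Phi$ contains no nonzero matrix of rank at most $r+r'$, where $r'\ge1$. For every $\gamma>0$ there is $C$ such that, for all $\varepsilon\in(0,1]$ and $L\ge p+5$,
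$$\mathbb P\big(\|\widehat M-M^\star\|_F\ge\gamma\big)\le C\varepsilon^{\,mr'-1-(r+1)(m+p)}.$$

For $m=p$, an RIP of order $3r+3$ gives the bound $C\varepsilon^{m-1}$.

### 4.3 Comparison with Linear Networks and Prior-Mass Bounds

**Linear Networks.** A long product of Gaussian matrices is typically close to rank one, with arbitrary signs. A rank-one target therefore lies where the prior accumulates, and depth recovers it [2]. For $a<1$, a rank-one target $uw^\top$ with mixed signs in $w$ has volume of the same order as a full-rank matrix.

**Prior-Mass Bounds.** Buzaglo et al. [4] bound the sample complexity of G&C by the logarithm of the inverse prior mass of the teacher. In the setting of Corollary 1, this quantity grows linearly in $L$ for every nonconstant teacher. Theorem 3 avoids such a term because it also bounds the mass of the competing solutions.

## 5 Conclusion

For ReLU and leaky ReLU, increasing depth drives the prior toward a single ray and leaves all other behaviors with volumes of one common order. Depth alone therefore does not establish the volume hypothesis. Natural next cases are widths that grow with depth, widths below $k_0(a)$, and networks with biases in every layer.

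## Appendix A. Related Works

**The Volume Hypothesis.** Valle-Pérez et al. [19] and Chiang et al. [5] argued that random interpolators generalize. Peleg and Hein [17] gave contrary evidence for wide and deep networks, and Huh et al. [12] observed that depth favors low-rank embeddings. The closest theoretical work is [2]. Jacot [13] showed that, under weight decay, very deep networks can fit finite data through a one-dimensional bottleneck. Our lower bound is a probabilistic counterpart of that construction.

**Random Deep Networks.** We use the arc-cosine kernel of Cho and Saul [6]. The Jacobian at one input was analyzed by Hanin and Nica [11], and expected length distortion by Hanin, Jeong and Rolnick [10]. Jakub and Nica [14] and Li and Nica [15] describe the typical decay of angles through large-width approximations and limits. G&C conditions on an exponentially rare event, which requires finite-width estimates that are sharp up to constants.

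**Conditioned Random Walks.** The order $\rho^nn^{-3/2}$ is familiar from random walks on $SL_2(\mathbb R)$ [3] and from weakly subcritical branching processes in random environments [9, 8]. We borrow from this literature the combination of an exponential tilt with ballot estimates. The longest-run decomposition in Lemma 5 is the single-big-jump argument of heavy-tailed renewal theory [7].

**Pointwise Dimension.** We use the finite-scale formulation of Li and Xu [16]. The proof of Theorem 3 also uses their device of comparing volumes on the leading eigenspace of a feature Gram matrix.

## Appendix B. Proofs for Deep Random Networks (Section 3)

### B.1 Proof of Lemma 1

While $z_{l-1}\ne0$, write
$$J_{l-1}v=\tau_{l-1}z_{l-1}+b_{l-1}\|z_{l-1}\|\,y,$$
where $y$ is a unit vector orthogonal to $z_{l-1}$. Then $g=V_lz_{l-1}/\|z_{l-1}\|$ and $h=V_ly$ are independent standard Gaussians, independent of the past. If $z_{l-1}=0$, use any fixed orthonormal pair to define them.

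With the corresponding $D$,
$$z_l=\|z_{l-1}\|Dg,\qquad J_lv=\|z_{l-1}\|(\tau_{l-1}Dg+b_{l-1}Dh).$$
Hence $b_l=b_{l-1}A_l$. Since $\|Dh\|\le R_l\|Dg\|$, we also have $|\tau_l|\le|\tau_{l-1}|+b_{l-1}R_l$, with $\tau_0=0$. The ratios defining $N(v)$ equal $|\tau_{l-1}+b_{l-1}h_i/g_i|$, which gives the bound on $N(v)$.

The inequality $\|J_lv\|\le N(v)\|z_l\|$ holds coordinatewise. If $N(v)<1$, induction on $l$ shows that $z+v$ and $z$ have the same sign pattern in every layer. $\square$

### B.2 Proof of Lemma 2

**Step 1: Symmetry of the Tilted Walk.** The Gram matrix of $(Dg,Dh)$ is
$$\Sigma=\sum_iD_{ii}^2\,w_iw_i^\top,\qquad w_i=(g_i,h_i)^\top.$$
The symmetry $w_i\mapsto-w_i$ shows that $D_{ii}$ is independent of $w_iw_i^\top$. Thus the law of $\Sigma$ is invariant under orthogonal conjugation.

On $\{A>0\}$ we have $A=\sqrt{\det\Sigma}/\Sigma_{11}$. Condition on the eigenvalue ratio $t^2\in(0,1)$. Then $A$ has the law of
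$$T'(\alpha)=\frac{t}{\cos^2\alpha+t^2\sin^2\alpha},\qquad T(\alpha)=\arctan(t\tan\alpha),$$
with $\alpha$ uniform on $(0,\pi/2)$. Its mean is $1$, so $\mathbb EA=\mathbb P(A>0)$. Strict Cauchy–Schwarz gives $\rho<\mathbb EA$.

Since $(T^{-1})'(\beta)=T'(\pi/2-\beta)$, the substitution $\beta=T(\alpha)$ yields, for every $\psi\ge0$,
$$\mathbb E[\sqrt A\,\psi(A);A>0]=\mathbb E[\sqrt A\,\psi(1/A);A>0].$$

Let $\widetilde{\mathbb P}$ reweight each pair $(A_l,R_l)$ by $\sqrt{A_l}/\rho$. Under this law, $S_l=\log b_l$ is a symmetric random walk. Its steps have a density, and their support contains a neighborhood of $0$. They have finite variance because $\widetilde{\mathbb E}e^{|S_1|/2}\le2\,\mathbb EA/\rho$. For any $\Psi\ge0$ depending on the first $n$ steps,
$$\mathbb E[\Psi;b_n>0]=\rho^n\,\widetilde{\mathbb E}[e^{-S_n/2}\Psi].\tag{B.1}$$

Put $\bar S_n=\max_{0\le l\le n}S_l$. We use two facts about centered walks with finite positive variance. First, for $x,y\ge0$ [1, Lemma 2.2],
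$$\widetilde{\mathbb P}(\bar S_n\le x,\ S_n\ge x-y)\le C(1+x)(1+y)^2(n+1)^{-3/2}.\tag{B.2}$$
Second, for nonlattice steps, $\sqrt n\,\widetilde{\mathbb P}(-1\le S_n\le0)$ has a positive limit [18].

**Step 2: Upper Bounds.** By (B.1),
$$\mathbb E[b_n/b_n^*]=\rho^n\,\widetilde{\mathbb E}\big[e^{-\bar S_n/2}e^{-(\bar S_n-S_n)/2}\big].$$
Partition according to $\lfloor\bar S_n\rfloor=i$ and $\lfloor\bar S_n-S_n\rfloor=j$. Applying (B.2) with $x=i+1$ and $y=j+2$ gives a convergent sum, which proves (a).

For (b), apply (B.1) and then (B.2) with $x=\log t$ and $y=\log(3kt)$.

**Step 3: Lower Bound.** Let $E=\{\bar S_n\le0,\ S_n\ge-1\}$. Any sequence of steps with nonpositive sum has a cyclic shift whose partial sums are all nonpositive: start just after a maximum. Therefore
$$\widetilde{\mathbb P}(E)\ge n^{-1}\,\widetilde{\mathbb P}(-1\le S_n\le0)\ge cn^{-3/2}.$$

Given the first $l$ steps, (B.2) bounds the probability of $E$ by
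$$C(1+|S_{l-1}|)(1+|\log A_l|)(n-l+1)^{-3/2}\,\mathbf 1\{\bar S_{l-1}\le0\}.$$
Since $A\le R$ and $R$ has Cauchy tails,
$$\widetilde{\mathbb E}[R^{1/4}(1+|\log A|)]\le C\,\mathbb E(1+R)^{7/8}<\infty.$$
Another application of (B.2), summed over unit intervals, gives
$$\widetilde{\mathbb E}\big[e^{S_{l-1}/4}(1+|S_{l-1}|);\ \bar S_{l-1}\le0\big]\le Cl^{-3/2}.$$

Combining these estimates with subadditivity of $x^{1/4}$,
$$\widetilde{\mathbb E}\Big[\Big(\sum_{l\le n}b_{l-1}R_l\Big)^{1/4};E\Big]\le C\sum_{l\le n}l^{-3/2}(n-l+1)^{-3/2}\le Cn^{-3/2}.$$
By Markov's inequality, $\sum_lb_{l-1}R_l$ is at most a constant on half of the $\widetilde{\mathbb P}$-mass of $E$. On $E$ we have $e^{-S_n/2}\ge1$ and $b_n\ge1/3$, so (B.1) proves (c). $\square$

### B.3 Proof of Lemma 3

By Lemmas 1 and 2(c), there is $C_1$ such that
$$E=\{N(v_0)\le C_1,\ b_n(v_0)\ge1/3\}$$
has probability at least $cZ_n$. We show that large values of $\|N\|$ account for little of this mass.

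By rotation invariance of $V_1$, we may take $v_0$ uniform on the unit sphere of $z^\perp$ and independent of the layers. The seminorm $N$ is a maximum of absolute values of linear forms. Hence $N(v_0)\ge\|N\|\,|\langle v_0,v_*\rangle|$ for some unit $v_*\perp z$ determined by the layers. Given layers with $\|N\|>2^j$, the probability that $N(v_0)\le C_1$ is therefore at most $C2^{-j}$.

If $b_n(v_0)\ge1/3$, some member $v$ of a fixed orthonormal basis of $z^\perp$ has $b_n(v)\ge1/(3k)$. If also $\|N\|\le2^{j+1}$, then $b_l(v)\le2^{j+1}$ for all $l\le n$. Lemma 2(b) now gives
$$\mathbb P\big(E,\ 2^j<\|N\|\le2^{j+1}\big)\le C2^{-j}(j+2)^3Z_n.$$
For large $j_0$, the sum over $j\ge j_0$ is at most $\mathbb P(E)/2$. Take $C_0=2^{j_0}$. $\square$

### B.4 Proof of Lemma 4

Put $\xi=\sigma(g)$, $\xi'=\sigma(g_\theta)$, and $\mu=(1+a^2)/2$. The arc-cosine formula [6] gives
$$\mathbb E\,\xi_1\xi_1'=\mu\cos\theta+\Delta(\theta),\qquad \Delta(\theta)=\frac{(1-a)^2}{2\pi}(\sin\theta-\theta\cos\theta).\tag{B.3}$$
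Here $\Delta>0$ on $(0,\pi]$. In Steps 1–3, assume $0<\theta\le\pi/4$ and that $k$ is large.

**Step 1: Comparison with the Linearized Layer.** Write $\xi'=\xi\cos\theta+u\sin\theta$ and $u=Dh+e$. Each $u_i$ is $h_i$ times a number in $[a,1]$, so $|u_i|,|e_i|\le|h_i|$.

Let $E_i$ be the event that coordinate $i$ changes sign. It has probability $\theta/\pi$ and is independent of $g_i^2+h_i^2$. Off $E_i$ we have $e_i=0$, and on $E_i$ we have $|g_i|\le|h_i|$.

Let $\Pi$ project onto $\xi^\perp$. Set $G=(\|\Pi u\|/\|\xi\|)^{1/2}$, with $G=0$ if $\xi=0$. Without a split, $G=\sqrt A$. When $\xi,\xi'\ne0$,
$$\sqrt{\sin\theta}\,G=\sqrt{\sin\theta'}\,\big(\|\xi'\|/\|\xi\|\big)^{1/2}.$$
Exchanging $g$ and $g_\theta$ preserves their joint law, the angle $\theta'$, and the split event, while inverting the norm ratio. Since $t+1/t\ge2$, dropping this ratio can only decrease the expectation.

An obtuse $\theta'$ is impossible for $a=0$. For $a>0$ it forces $a\|g\|\le\|h\|\tan\theta$, which has probability at most $C_a\theta^2$ by Markov's inequality. Therefore
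$$\mathsf Kf\le f\cdot\mathbb EG+C_a\theta^2,\qquad \mathsf K_1f\le f\cdot\mathbb E[G;\text{split}]+C_a\theta^2.\tag{B.4}$$

**Step 2: The Split Event.** Let $\xi_{-i}$ omit coordinate $i$. Put $\zeta_i=\|\xi_{-i}\|^{-1/2}$, with $\zeta_i=0$ if $\xi_{-i}=0$.

The image under $\Pi$ of the $i$th basis vector has norm $\|\xi_{-i}\|/\|\xi\|$. Hence $G\le\sqrt A+\sum_i\sqrt{|e_i|}\,\zeta_i$. Also $\sqrt A\le\sqrt{\|h\|}\,\zeta_i$ for every $i$, because $\xi_{-i}=0$ forces $\operatorname{rank}D\le1$ and thus $A=0$. Consequently,
$$G\,\mathbf 1_{\text{split}}\le2\sqrt{\|h\|}\sum_i\mathbf 1_{E_i}\zeta_i.$$

Given the signs of $g_{-i}$, the mean of $\zeta_i$ is at most $C_a$, as one sees by keeping a single nonzero coordinate. Let $B$ be the event that fewer than $k/4$ coordinates of $g$ are positive. Since $g_{-i}$ is independent of $(g_i,h)$,
$$\mathbb E[G;\text{split}]\le C_ak^{5/4}\theta,\qquad \mathbb E[G-\sqrt A;B]\le C_ak^{5/4}e^{-c_ak}\,\theta.\tag{B.5}$$
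Together with (B.4), the first estimate proves the bound on $\mathsf K_1f$. That bound is trivial for $\theta>\pi/4$.

**Step 3: The Main Term.** On $B^c$, write $\Pi Dh=Dh-\beta\xi$ and set
$$\omega=k\,\|\xi\|^{-1/2}\|\Pi Dh\|^{-3/2}.$$
On $B$, set $\omega=\beta=0$. Since $\|\Pi e\|\le\|e\|$, on $B^c$ we have
$$\|\Pi u\|^2-\|\Pi Dh\|^2\le\sum_i\big(u_i^2-(Dh)_i^2-2\beta\xi_ie_i\big).$$
Concavity of $x^{1/4}$ and exchangeability of the coordinates give
$$\mathbb E[G-\sqrt A;B^c]\le\tfrac14\,\mathbb E\big[\omega\big(u_1^2-(Dh)_1^2-2\beta\xi_1e_1\big)\big].\tag{B.6}$$
Both $u_1^2-(Dh)_1^2$ and $\xi_1e_1$ vanish off $E_1$ and are at most $h_1^2$ in absolute value.

Condition on $E_1$, which affects only the first coordinate and preserves its radial law. By the law of large numbers, $\omega\to1/\mu$ and $\beta\to0$ in probability as $k\to\infty$, uniformly in $\theta$.

To upgrade this convergence, let $I$ be the set of positive coordinates of $g$ other than the first. On $B^c$ we have $|I|\ge k/4-1$ and
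$$\|\xi\|\ge\|g_I\|,\qquad \|\Pi Dh\|\ge\operatorname{dist}(h_I,\mathbb Rg_I),\qquad |\beta|\le\|h\|/\|g_I\|.$$
Given $I$, the two lower bounds are $\chi_{|I|}$ and $\chi_{|I|-1}$ variables. So $\omega$ and $\omega\beta$ have bounded fourth moments for large $k$, and they converge in $L^2$, uniformly in $\theta$.

By Cauchy–Schwarz and (B.3), the right side of (B.6) equals
$$\frac{\mathbb Eu_1^2-\mu}{4\mu}+o(1)\,\theta=-\frac{\Delta(\theta)\cos\theta}{2\mu\sin^2\theta}+o(1)\,\theta,$$
where $o(1)$ refers to $k\to\infty$ and is uniform in $\theta$. The first term is at most $-c_a\theta$. With (B.5), this gives $\mathbb EG\le\rho-c_a\theta$ for large $k$, after decreasing $c_a$.

By (B.4), the required inequality holds on $[0,\theta_a]$ for some $\theta_a>0$ depending only on $a$.

**Step 4: Large Angles.** By (B.3) and Chebyshev's inequality, $\cos\theta'\to\cos\theta+\Delta(\theta)/\mu$ in probability, uniformly in $\theta$. The limiting angle is strictly smaller than $\theta$ whenever $\theta>0$. By compactness, $\mathsf Kf\le f-c_a$ on $[\theta_a,\pi]$ for large $k$.

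Finally, $A\to1$ in probability, so $\rho\to1$. The required inequality therefore holds on this interval as well. $\square$

### B.5 Proof of Lemma 5

Let $\iota(\theta)=\theta$ and $\mathsf Q_i=\mathsf K_i/\rho$. Define the positive kernels $\mathsf G=\sum_{n\ge0}\mathsf Q_0^n$ and $\mathsf T=\mathsf G\mathsf Q_1$.

**Step 1: Each Split Costs a Constant Factor.** If $\varphi\ge0$ is bounded and $\varphi-\mathsf Q_0\varphi\ge\psi\ge0$, telescoping gives $\mathsf G\psi\le\varphi$. By Lemma 4, there is $\lambda<1$ with
$$f-\mathsf Q_0f\ge\mathsf Q_1f+c\theta^{3/2}\ge\lambda^{-1}\mathsf Q_1f.$$
Hence $\mathsf Tf\le\lambda f$.

As $\theta\to0$, almost surely there is eventually no split and $\theta'/\theta\to A$. By Fatou's lemma and $\mathbb EA>\rho$, we have $\mathsf Q_0\iota-\iota\ge c\theta-C\theta^{3/2}$ on $[0,\pi]$. For large $C'$, the function $\varphi=C'f-\iota$ is therefore nonnegative and satisfies $\varphi-\mathsf Q_0\varphi\ge c\iota$. Thus $\mathsf G\iota\le Cf$.

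Since also $\mathsf K_1 1\le k\theta/\pi$, we obtain, for all $i\ge0$,
$$\mathsf T^i\mathsf G\iota\le C\lambda^if,\qquad \mathsf T^i1\le C\lambda^i.\tag{B.7}$$

**Step 2: Runs without Splits.** We claim that
$$\mathsf Q_0^n\iota\le C(n+1)^{-3/2}.\tag{B.8}$$
The cases $\theta\in\{0,\pi\}$ are trivial. Otherwise, parametrize the arc between two unit vectors at angle $\theta$ by $\alpha\in[0,\theta]$. Let $b_l(\alpha)$ be the quantity $b_l$ for that point of the arc and its unit tangent.

Suppose that no split occurs and $\theta_n>0$. Then the first $l$ layers act linearly on the whole arc, and $\theta_n=\int_0^\theta b_n(\alpha)\,d\alpha$. The images of the endpoints have matching signs, so $\theta_l\le\pi/2$ for $l\ge1$.

In orthonormal frames adapted to the point $\alpha$ and its image, the linear map is a positive multiple of $\begin{pmatrix}1&\tau\\0&b_l(\alpha)\end{pmatrix}$. If the image point divides $\theta_l$ into $\alpha'$ and $\theta_l-\alpha'$, this gives
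$$b_l(\alpha)=\frac{\cot\alpha+\cot(\theta-\alpha)}{\cot\alpha'+\cot(\theta_l-\alpha')}.$$
For $l\ge1$, the denominator is at least $\cot\alpha'+\tan\alpha'\ge2$. Hence $b_n^*(\alpha)\le2/\min\{\alpha,\theta-\alpha\}$. By Lemmas 1 and 2(a),
$$\mathsf K_0^n\iota\le2\int_0^\infty\mathbb E[b_n;\,b_n^*\le2/\alpha]\,d\alpha=4\,\mathbb E[b_n/b_n^*]\le CZ_n,$$
which proves (B.8).

**Step 3: The Split after a Run.** Let $\vartheta_j=2^{-j}\pi$ for $j\ge1$, and take $\theta\in(\vartheta_j/2,\vartheta_j]$. The row covariance $\Sigma_\theta$ of $(g,g_\theta)$ satisfies
$$\Sigma_\theta\preceq2\Sigma_{\vartheta_j},\qquad \det\Sigma_\theta\ge\tfrac14\det\Sigma_{\vartheta_j}.$$
Comparing Gaussian densities and using scale invariance, we get $\mathsf Q_1\psi(\theta)\le4^k\,\mathsf Q_1\psi(\vartheta_j)$ for every $\psi\ge0$.

Define a positive measure by $\nu(\psi)=\sum_{j\ge1}2^j\,\mathsf Q_1\psi(\vartheta_j)$. Then $\mathsf Q_1\psi\le C\nu(\psi)\,\iota$ on $[0,\pi/2]$, and $\nu(f)<\infty$ by Lemma 4. Since $\mathsf Q_0$ is supported on $[0,\pi/2]$, (B.8) gives
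$$\mathsf Q_0^n\mathsf Q_1\psi\le C(n+1)^{-3/2}\,\nu(\psi)\qquad(n\ge1).\tag{B.9}$$

**Step 4: The Longest Run.** Expand according to the number $j$ of splits:
$$\rho^{-n}\mathsf K^n\iota=\sum_{j=0}^n\ \sum_{n_0+\dots+n_j=n-j}\mathsf Q_0^{n_0}\mathsf Q_1\mathsf Q_0^{n_1}\cdots\mathsf Q_1\mathsf Q_0^{n_j}\iota.$$
The term $j=n$ is at most $C\lambda^n$ by (B.7). In every other term, a longest run $n_i$ satisfies $n_i\ge1$ and $n_i+1\ge(n+1)/(j+1)$.

Fix $i$ and $j$. Bound the longest run by (B.9) if $i<j$, and by (B.8) if $i=j$. Then sum freely over the other run lengths. Apart from the factor $C\big((j+1)/(n+1)\big)^{3/2}$, this leaves
$$\mathsf T^i1\cdot\nu(\mathsf T^{j-i-1}\mathsf G\iota)\quad\text{if } i<j,\qquad \mathsf T^j1\quad\text{if } i=j.$$
Both are at most $C\lambda^j$ by (B.7). Since $\sum_j(j+1)^{5/2}\lambda^j<\infty$, we conclude that $\mathsf K^n\iota\le CZ_n$. $\square$

## Appendix C. Proof for Prior Volume (Section 2)

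**Step 1: Upper Bound.** The angle between two nonzero vectors is $\pi$ times the probability that a random hyperplane separates them. If $w$ is an independent Gaussian vector, then $W_L^\top w$ is isotropic. The output layer therefore preserves mean angles, and Lemma 5 gives $\mathbb E\angle(Y_i,Y_j)\le CZ_L$.

For $Y\ne0$, rotate every column onto the ray of one nonzero column. This shows that
$$\operatorname{dist}(Y/\|Y\|_F,\mathcal C)\le\max_{i,j}\angle(Y_i,Y_j).\tag{C.1}$$
Markov's inequality proves Theorem 1(ii).

**Step 2: The Last Layers.** Set $L_0=1$ if $k\ge p$, and $L_0=p$ otherwise. We claim that $L_0$ hidden layers and an output layer can map any admissible $H\in\mathbb R^{k\times p}$ to any output.

Choose linear forms $\alpha,\beta$ that are positive on the columns of $H$, with distinct ratios $\alpha/\beta$. Order these ratios as $t_1<\dots<t_p$, and consider the $p$ neurons
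$$\beta,\qquad \alpha,\qquad \sigma(\alpha-t_i\beta)\quad(2\le i\le p-1).$$
After division by $\beta$, they span the piecewise linear interpolants at $t_1,\dots,t_p$. Their values on the columns therefore form a basis of $\mathbb R^p$.

If $k\ge p$, one layer holds all of them. If $k\ge m+3$, compute one per layer while carrying $\alpha$, $\beta$, and $m$ running sums. The sums are kept positive by adding multiples of $\beta$, which the output layer removes. This proves the claim.

Now fix a nonempty open $U$. The probability that these final layers map $H$ to a normalized output in $U$ is positive by continuity. It is lower semicontinuous in $H$ by Fatou's lemma. It is therefore bounded below on every compact set of admissible matrices.

**Step 3: The First Layer.** Let $x_j$ be the columns of $X$. Choose $w$ with all $\langle w,x_j\rangle>0$, and choose $u$ so that the numbers $t_j=\langle u,x_j\rangle/\langle w,x_j\rangle$ are distinct. Let $z=\mathbf 1/\sqrt k$, and fix a unit $v_0\perp z$.

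For small $\delta>0$, require $W_1$ to lie in a sufficiently small neighborhood of $zw^\top+\delta v_0u^\top$. This event has positive probability, independent of $L$. On it, all preactivations are positive, and the columns of $F_1$ have the form $\lambda_j(z+v_j)$ with
$$v_j\perp z,\qquad \|v_j-\delta t_jv_0\|\le\delta^2,\qquad c\le\lambda_j\le C.$$

**Step 4: The Middle Layers.** Apply Lemma 3 to the next $n=L-L_0-2$ layers. Its event has probability at least $cZ_L$. On that event $N(v_j)\le1/2$ for small $\delta$, so these layers act linearly on every column.

Put $\hat z=z_n/\|z_n\|$. Let $y$ be the component of $J_nv_0/\|z_n\|$ orthogonal to $\hat z$, so that $1/3\le\|y\|\le C_0$. By Lemma 1, the columns of $F_{n+1}/\|z_n\|$ are $\lambda_j'(\hat z+y_j)$, where
$$y_j\perp\hat z,\qquad y_j=\delta t_jy+O(\delta^2),\qquad c\le\lambda'_j\le C.$$
The error term is uniform in $n$. Fix $\delta$ small enough that $\|y_i-y_j\|\ge c\delta$ for $i\ne j$.

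The normalized features then lie in a compact set of admissible matrices that does not depend on $L$. Step 2 proves Theorem 1(i). $\square$

## Appendix D. Proofs for Guess & Check (Section 4)

### D.1 Proof of Theorem 2

**Part (i).** The set $\mathcal F$ is at distance at least $(\varepsilon_0-\varepsilon)/\|\Phi\|$ from $\mathcal C$. Theorem 1 gives $\pi_L(\mathcal F)\le CZ_L$, and $\pi_L(U)\ge cZ_L$ for every nonempty open $U\subseteq\mathcal F$.

The reflection $M^\star-2\Pi_\Phi M^\star$ has unit norm, fits exactly, and has error $2\operatorname{err}(0)$. Thus $\{M\in\mathcal F:\operatorname{err}(M)>\operatorname{err}(0)\}$ is one such $U$.

**Part (ii).** The open set $\mathcal F$ meets $\mathcal C$, so it contains some $uw^\top$ with all $w_j>0$. Let $\kappa=\mathbb P(\sigma(g)\ne0)$. By Lemma 2, $\rho<\mathbb P(A>0)\le\kappa$.

Apply Lemma 1 to the $n=L-2$ middle layers, with $z=\mathbf 1/\sqrt k$. The event $z_n\ne0$ has probability $\kappa^n$. Conditionally on it, the pairs $(A_l,R_l)$ remain i.i.d., and every unit $v\perp z$ satisfies
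$$\mathbb E\big[\sqrt{N(v)}\,\big|\,z_n\ne0\big]\le C\sum_{l\ge0}(\rho/\kappa)^l<\infty.$$
Applying this to a basis of $z^\perp$ gives $\mathbb P(\|N\|\le C)\ge\kappa^n/2$.

On this event, if $W_1$ is within $\delta$ of $zw^\top$, then $F_{L-1}/\|z_n\|=\hat zw^\top+O(\delta)$. Require also that $W_L$ be within $\delta$ of $u\hat z^\top$, an event whose probability does not depend on $\hat z$. For small fixed $\delta$, the normalized output lies in $\mathcal F$.

Hence $\pi_L(\mathcal F)\ge c\kappa^L$. By Theorem 1(ii), the probability in question is at most $C(\rho/\kappa)^L$.

**Part (iii).** By compactness, $\|\Phi M\|\ge c\|M\|_F$ for all $M$ of rank at most $r+1$.

If $M^\star\notin\mathcal C$, this gives $\varepsilon_0>0$, and part (i) rules out recovery. If $M^\star\in\mathcal C$, then $\varepsilon_0=0$. Any $M\in\mathcal F$ within $\eta$ of $\mathcal C$ then satisfies $\|M-M^\star\|_F\le C(\varepsilon+\eta)$, with $C$ independent of $\varepsilon$ and $\eta$. Part (ii) gives recovery. $\square$

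### D.2 Proof of Theorem 3

In this proof, constants are also independent of $\varepsilon$. By enlarging $C$, we may assume that $\varepsilon$ is small.

**Step 1: Mass near the Target.** Write $M^\star=UV$, where $V\in\mathbb R^{(r+1)\times p}$ has positive entries. To obtain $V$, shift a basis of the row space by a large multiple of the all-ones row, and append that row.

Apply Theorem 1(i) at depth $L-2$ with $k$ outputs. With probability at least $cZ_L$, the matrix $H=F_{L-2}/\|F_{L-2}\|_F$ has positive entries and smallest singular value at least $c$. The density of $W_{L-1}H$ is then bounded below on bounded sets. Impose three conditions:

- The first $r+1$ rows of $W_{L-1}H$ are within $c\varepsilon$ of $V$.
- Its other entries lie in $[-2,-1]$.
- The first $r+1$ columns of $W_L$ are within $c\varepsilon$ of $U$.

The normalized output then lies in $\mathcal F$, so
$$\pi_L(\mathcal F)\ge c\,\varepsilon^{(r+1)(m+p)}Z_L.\tag{D.1}$$

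**Step 2: Mass of Distant Solutions.** Let $\mathcal D=\{M\in\mathcal F:\|M-M^\star\|_F\ge\gamma\}$. By compactness and the assumption on $\ker\Phi$, there is $\delta>0$ such that, for all small $\varepsilon$, the set $\mathcal D$ is at distance at least $\delta$ from the matrices of rank at most $r'$.

Condition on $F_{L-1}$, with singular values $s_1\ge s_2\ge\cdots$ and right singular vectors $v_i$. Then $Y=\sum_is_ig_iv_i^\top$ with independent $g_i\sim N(0,I_m)$. Write $Y=Y'+Y''$, where $Y'$ contains the first $r'$ terms. We may assume $s_{r'+1}>0$, since otherwise $\mathcal D$ cannot be reached.

If $Y/\|Y\|_F\in\mathcal D$, then $\|Y\|_F\le T:=\|Y''\|_F/\delta$. Hence, for some $t\in[0,T]$,
$$\|\Phi Y'+\Phi Y''-t\,\Phi M^\star\|\le\varepsilon T.$$
The map $\Phi$ is uniformly bounded below on matrices of rank at most $r'$. Discretizing $t$ shows that, given $Y''$, the matrix $Y'$ must lie in one of $O(1/\varepsilon)$ balls of radius $C\varepsilon T$ in its $mr'$-dimensional range.

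The density of $Y'$ on that range is at most $\prod_{i\le r'}s_i^{-m}$, and $\mathbb ET^{mr'}\le Cs_{r'+1}^{mr'}$. The conditional probability of $\mathcal D$ is therefore at most
$$C\varepsilon^{mr'-1}\prod_{i\le r'}\Big(\frac{s_{r'+1}}{s_i}\Big)^m\le C\varepsilon^{mr'-1}\,\frac{s_2}{s_1}.$$

By (C.1) applied to $F_{L-1}$, the ratio $s_2/s_1$ is at most $\sqrt p$ times the largest angle between its columns. Lemma 5 now gives $\pi_L(\mathcal D)\le C\varepsilon^{mr'-1}Z_L$. Dividing by (D.1) proves the theorem. $\square$
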